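\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[lined,boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\QP}{\operatorname{QP}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cU}{\mathcal{U}}

\title{Sub-constant improvements for the positive semidefinite
  Grothendieck problem must decay polynomially}
\author{Claude}
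\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The best constant ratio for the positive semidefinite Grothendieck
  problem is $2/\pi$, but Frostig and Wang showed that on $n$ variables
  one can add $\Theta(1/\sqrt n)$ to it in polynomial time. We ask how
  slowly such an additive term can decay, and show that it must be
  inverse polynomial. Under the gap exponential time hypothesis, no
  polynomial-time algorithm achieves a ratio of $2/\pi+n^{-o(1)}$. Under
  the ordinary exponential time hypothesis, none achieves
  $2/\pi+n^{-c/\log\log\log n}$, for some $c>0$. Earlier hardness
  results concern a constant additive term. We prove the same bounds,
  together with an $\Omega(1/\sqrt n)$ improvement, at the thresholds of
  the rank-constrained problem and of every kernel clustering problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

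The positive semidefinite (PSD) Grothendieck problem takes a matrix
$A\succeq0$ of order $n$ and asks for
\begin{align}
  \max_{x\in\{\pm1\}^n} x^\T Ax .
  \label{eqn:qp}
\end{align}
It contains MAX-CUT, it is equivalent to computing the
$\ell_2\to\ell_1$ norm of a matrix, and it is the simplest of the kernel
clustering problems of \citet{khot09,khot13}.

The standard approach replaces each sign by a unit vector, solves the
resulting semidefinite program (SDP), and rounds with a random
hyperplane \citep{goemans95}. This achieves a ratio of $2/\pi$
\citep{rietz74,nesterov98}. The constant cannot be raised. It is the
integrality gap of the SDP \citep{alon06}, and any larger constant is
hard to achieve: \citet{khot09} derived this from the unique games
conjecture, and \citet{briet17} from $\mathrm{P}\ne\mathrm{NP}$.

What remains is the additive term by which a ratio can exceed $2/\pi$
at a given $n$. We call it the \emph{gain}. \citet{briet10} proved a
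gain of $\Theta(1/n)$. \citet{frostig14} raised it to
$\Theta(1/\sqrt n)$ by rounding from an SDP solution of low rank (see
also \citealp{hildebrand21}), and proposed comparing algorithms by how
slowly their gains decay. They also gave an integrality gap of
$2/\pi+\tilde O(n^{-1/3})$. That gap limits only guarantees proved
against this one relaxation. It leaves open whether a stronger
relaxation, or another kind of algorithm, could gain $1/\log n$ or
$2^{-\sqrt{\log n}}$.

The known hardness results do not answer this question. The strongest
that we know of is that of \citet{briet17}. Following
\citet{guruswami16}, it starts from smooth label cover \citep{khot02}.
To exclude a gain of $\epsilon$ it needs a smoothness parameter
polynomially small in $\epsilon$, and the construction pays for this by
raising the size of the input formula to the power
$\operatorname{poly}(1/\epsilon)$. So, however much time the reduction
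is allowed, it does not reach below
$\epsilon=1/\operatorname{polylog}n$.

We show that, under the gap exponential time hypothesis, \emph{every}
polynomial-time algorithm has an inverse polynomial gain at best. In
this sense the best polynomial-time ratio is $2/\pi+n^{-\Theta(1)}$, and
the improvement of Frostig and Wang has the optimal form.

The reduction has three ingredients. First, and most importantly, we
avoid smoothness. We encode a formula by a PSD contraction that fixes
the satisfying assignments, and whose entries are dominated in absolute
value by a two-prover game. Tensor powers preserve both properties. The
parallel repetition theorem then brings the error down to $\epsilon$
with only $O(\log(1/\epsilon))$ factors. Second, we forget the order of
the factors, as \citet{dinur16} did for label cover. When the number of
factors is proportional to the size of the formula, this makes the
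dimension polynomial in $1/\epsilon$. Third, we run the dictatorship
test of \citet{khot09} on a random sample of the long code, which keeps
the final matrix polynomial in $1/\epsilon$ too.

\subsection{Formal setup and main result}
\label{sec:setup}

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for Hilbert space
norms. Logarithms are to base two. The letter $g$ denotes a standard
Gaussian vector, and $\gamma(d)=(\E\|g\|)^2/d=1-\Theta(1/d)$ for
$g\in\R^d$. A matrix is \emph{centered} if its rows sum to zero, and
$\size(A)$ is the bit length of a rational matrix $A$.

\medskip\noindent
Our arguments apply to a family of problems that includes
\eqref{eqn:qp}. A \emph{target set} $D\subset\R^d$ is either the unit
sphere, or a finite set with a rational Gram matrix whose smallest
enclosing ball is the unit ball. For a fixed target set and an input
$A\succeq0$, the problem is to find
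\begin{align}
  \OPT_D(A)=\max_{x\in D^n}\QP_A(x),\qquad
  \QP_A(x)=\sum_{i,j}A_{ij}\ip{x_i}{x_j}.
\end{align}
Let $h(z)=\max_{x\in D}\ip xz$, and define the \emph{threshold}
\begin{align}
  \alpha=\alpha(D)=\max\bigl\{(\E\,h(Mg))^2:\
  M\in\R^{d\times d},\ \|M\|_F=1\bigr\}\in(0,1).
  \label{eqn:alpha}
\end{align}
There are three cases of interest.
\begin{itemize}
\item For $D=\{\pm1\}$ the problem is \eqref{eqn:qp}, and
  $\alpha=2/\pi$.
\item For the sphere it is the rank-constrained problem of
  \citet{briet10}, and $\alpha=\gamma(d)$. The circle gives the complex
  problem with a real matrix, and $\alpha=\pi/4$.
\item For finite $D$ and centered $A$ it is kernel clustering, and
  $\alpha$ is the sharp constant of \citet{khot13}. Translating $D$ does
  not change the objective when $A$ is centered, so our normalization
  covers every nontrivial rational comparison matrix.
\end{itemize}
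In each case $D$ contains unit vectors
\begin{align}
  \sigma(0),\dots,\sigma(Q-1)\quad\text{with}\quad\sum_j\sigma(j)=0,
  \label{eqn:sigma}
\end{align}
where repetitions are allowed. For a sphere take two antipodal points.
For a finite set, the origin is a convex combination of the unit vectors
in $D$, and the weights can be chosen rational because they solve a
rational linear system. It follows that $0\le h(z)\le\|z\|$. The
function $h$ is also $1$-Lipschitz and positively homogeneous. A reader
interested only in \eqref{eqn:qp} can take $Q=2$, $\sigma(j)=(-1)^j$ and
$h(z)=|z|$ throughout.

An algorithm \emph{achieves the ratio} $r(n)$ if, for all large $n$ and
all inputs of order $n$, its output has expected value at least
$r(n)\OPT_D(A)$. Rounding algorithms are randomized, so we use the
randomized forms of the usual hypotheses. Call a 3CNF formula
\emph{$\eta$-far} if every assignment violates at least an $\eta$
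fraction of its clauses.
\begin{itemize}
\item \emph{ETH} \citep{impagliazzo01}: no randomized algorithm decides
  the satisfiability of 3CNF formulas with $m$ clauses in time
  $2^{o(m)}$.
\item \emph{Gap-ETH} \citep{dinur16,manurangsi17}: for some
  $\beta,\eta>0$, no randomized algorithm distinguishes satisfiable from
  $\eta$-far formulas with $m$ clauses in time $O(2^{\beta m})$.
\end{itemize}

\begin{thm}
  \label{thm:main}
  Fix a target set $D$ with threshold $\alpha$. The following hold, even
  for centered inputs.
  \begin{enumerate}
  \item[(a)] Under Gap-ETH there is a $c>0$ such that, for every
    $T\ge2$, no algorithm running in time $O(\size(A)^T)$ achieves the
    ratio $\alpha+n^{-c/\log T}$. In particular, no polynomial-time
    algorithm achieves $\alpha+n^{-o(1)}$.
  \item[(b)] Under ETH there is a $c>0$ such that no polynomial-time
    algorithm achieves the ratio $\alpha+n^{-c/\log\log\log n}$.
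  \item[(c)] Unless NP has randomized quasi-polynomial-time algorithms,
    no polynomial-time algorithm achieves the ratio
    $\alpha+2^{-(\log n)^{1-\delta}}$, for any fixed $\delta>0$.
  \end{enumerate}
\end{thm}

All three parts come from one unconditional reduction.

\begin{thm}
  \label{thm:reduction}
  Fix $D$ and $\eta>0$. There are constants $c_0>0$ and $C\ge3$, and a
  randomized algorithm, with the following properties. Given a 3CNF
  formula $\varphi$ with $m$ clauses and an integer $1\le k\le m$, it
  outputs in time $n^{O(1)}$ a centered rational matrix $A\succeq0$ of
  order $n=\lceil(Cm/k)^k\rceil$ such that:
  \begin{enumerate}
  \item[(i)] if $\varphi$ is satisfiable, then $\OPT_D(A)=1$;
  \item[(ii)] if $\varphi$ is $\eta$-far, then
    $\OPT_D(A)\le\alpha+C2^{-c_0k}$ with probability at least $0.99$.
  \end{enumerate}
\end{thm}

In the other direction, \citet{frostig14} asked whether their
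improvement extends to kernel clustering. It does, so under Gap-ETH the
best ratio is $\alpha+n^{-\Theta(1)}$ for the whole family.

\begin{prop}
  \label{prop:alg}
  For every target set, a randomized polynomial-time algorithm achieves
  the ratio $\alpha+\Omega(1/\sqrt n)$.
\end{prop}

Section~\ref{sec:contraction} builds the contraction and analyzes its
tensor powers, and Section~\ref{sec:sorting} reduces their dimension.
Section~\ref{sec:test} constructs the dictatorship test.
Section~\ref{sec:hardness} combines these to prove
Theorems~\ref{thm:reduction} and~\ref{thm:main}.
Section~\ref{sec:rounding} proves Proposition~\ref{prop:alg}. Implied
constants may depend on $D$ and $\eta$, but never on $m$ or $k$.

\section{A contraction that encodes a formula}
\label{sec:contraction}

We may assume that each clause of $\varphi$ has exactly three distinct
variables. A shorter clause can be replaced by two or four such clauses
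using fresh variables, which changes $m$ and $\eta$ by a factor of at
most four.

Index the clauses by $u\in[m]$, and identify the seven satisfying
assignments of each clause with \emph{labels} $a\in[7]$. For a variable
$v$ of $u$, let $\pi_{uv}(a)\in\{0,1\}$ be the value that $a$ gives to
$v$. Let $\deg v$ be the number of clauses containing $v$.

In the \emph{clause--variable game}, a referee draws a uniform clause
$u$ and a uniform variable $v\in u$. One player sees $u$ and answers
with a label $a$. The other sees $v$ and answers with a bit $b$. They
win if $\pi_{uv}(a)=b$. If $\varphi$ is $\eta$-far, they win with
probability at most $1-\eta/3$. The answer sets have constant size, so
the parallel repetition theorem gives the following.

\begin{thm}[\citealp{raz98}]
  \label{thm:raz}
  For every $\eta>0$ there is a rational $\theta\in(0,1)$ with the
  following property. If $\varphi$ is $\eta$-far and the players receive
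  their questions for $j$ independent copies of the game at once, then
  they win all $j$ copies with probability at most $\theta^j$. This
  holds even if they use shared or private randomness.
\end{thm}

Like \citet{guruswami16} and \citet{briet17}, we read consistency
between clauses as a system of linear equations. Let
$\Pi_{uv}:\R^7\to\R^{\{0,1\}}$ send $e_a$ to $e_{\pi_{uv}(a)}$. Each bit
has at most four preimages, so $\Pi_{uv}^\T\Pi_{uv}\preceq4I$. For
$y=(y_u)_{u\in[m]}$ with $y_u\in\R^7$, put
$\bar y_v=\frac1{\deg v}\sum_{u\ni v}\Pi_{uv}y_u$. Define a symmetric
matrix $L$ by
\begin{align}
  y^\T Ly
  =\sum_v\sum_{u\ni v}\|\Pi_{uv}y_u-\bar y_v\|^2
  =\sum_u\sum_{v\in u}\|\Pi_{uv}y_u\|^2-\sum_v(\deg v)\|\bar y_v\|^2 .
  \label{eqn:lap}
\end{align}
The earlier reductions pass to the subspace on which such equations hold
exactly. The projection onto that subspace has entries that are hard to
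control. We instead take one small step toward it, and set
\begin{align}
  P=I-\tfrac1{12}L .
\end{align}

The first expression in \eqref{eqn:lap} shows that $L\succeq0$, and the
second shows that $L\preceq12I$. Hence
\begin{align}
  0\preceq P\preceq I .
  \label{eqn:contraction}
\end{align}
If a satisfying assignment gives clause $u$ the label $a^*_u$, then
every term of the first expression vanishes at $y^*=(e_{a_u^*})_u$.
Therefore
\begin{align}
  Py^*=y^*,\qquad\|y^*\|^2=m .
  \label{eqn:fixed}
\end{align}
Both facts pass to the tensor power $P^{\otimes k}$. Its rows and
columns are indexed by pairs $(\bu,\ba)\in[m]^k\times[7]^k$. When
$\varphi$ is far from satisfiable, its entries along any choice of
labels are exponentially small in total.

\begin{lem}
  \label{lem:power}
  Suppose that $\varphi$ is $\eta$-far, and let $\rho=(3+\theta)/4<1$.
  For any two maps $\ell,\ell':[m]^k\to[7]^k$,
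  \begin{align}
    \frac1{m^k}\sum_{\bu,\bu'}
    \Bigl|P^{\otimes k}_{(\bu,\ell(\bu)),\,(\bu',\ell'(\bu'))}\Bigr|
    \le\rho^k .
    \label{eqn:power}
  \end{align}
\end{lem}

\begin{proof}
  Define
  \[
    G_{(u,a),(u',a')}=\frac13\sum_{v\in u\cap u'}
    \frac{\ind{\pi_{uv}(a)=\pi_{u'v}(a')}}{\deg v},
  \]
  where $v$ ranges over the variables common to $u$ and $u'$. The second
  expression in \eqref{eqn:lap} gives
  \[
    P_{(u,a),(u',a')}
    =\ind{u=u'}\Bigl(\ind{a=a'}
      -\tfrac1{12}\#\{v\in u:\pi_{uv}(a)=\pi_{uv}(a')\}\Bigr)
     +\tfrac14G_{(u,a),(u',a')}.
  \]
  The term in parentheses is $3/4$ when $a=a'$ and lies in $[-1/4,0]$
  otherwise. So
  \begin{align}
    |P_{(u,a),(u',a')}|\le\tfrac34\ind{u=u'}+\tfrac14G_{(u,a),(u',a')}.
    \label{eqn:dominate}
  \end{align}
  Apply \eqref{eqn:dominate} in each of the $k$ coordinates and expand
  the product. The left side of \eqref{eqn:power} is then at most
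  \[
    \sum_{J\subseteq[k]}(3/4)^{k-|J|}(1/4)^{|J|}\,p_J ,
  \]
  where $p_J$ is the success probability of the following experiment.
  Draw $\bu$ uniformly. For $i\notin J$, set $u'_i=u_i$. For $i\in J$,
  draw a uniform variable $v_i\in u_i$ and then a uniform clause
  $u_i'\ni v_i$. Succeed if, for every $i\in J$, the labels
  $\ell(\bu)_i$ and $\ell'(\bu')_i$ give $v_i$ the same value.

  Two players can carry out this experiment in $|J|$ copies of the
  clause--variable game. They draw $(u_i)_{i\notin J}$ from shared
  randomness. The first sees $(u_i)_{i\in J}$, hence knows $\bu$, and
  answers $(\ell(\bu)_i)_{i\in J}$. The second sees $(v_i)_{i\in J}$,
  draws the clauses $u_i'\ni v_i$ privately, and answers with the values
  that $\ell'(\bu')$ gives to the $v_i$. They win with probability
  $p_J$. By Theorem~\ref{thm:raz}, $p_J\le\theta^{|J|}$, so the sum is
  at most $(3/4+\theta/4)^k$.
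\end{proof}

\section{Forgetting the order of the clauses}
\label{sec:sorting}

The matrix $P^{\otimes k}$ has more than $m^k$ rows, which is too many
when $k$ is proportional to $m$. We therefore identify tuples of clauses
that differ only in their order. The idea is that of \citet{dinur16},
and is related to the birthday repetition studied by
\citet{manurangsi17}. Here we must also compute the compressed matrix
without ever listing the ordered tuples.

Let $\cU$ be the set of nondecreasing tuples in $[m]^k$, and let
$\Lambda=[7]^k$. Since $k\le m$,
\begin{align}
  |\cU|=\binom{m+k-1}{k}\le(2em/k)^k .
  \label{eqn:count}
\end{align}
For $\bu\in[m]^k$, let $s_\bu$ be the permutation of coordinates that
sorts $\bu$ while keeping equal entries in their original order. It acts
on $\Lambda$ too. Let $\mu(U)$ be the fraction of tuples that sort to
$U\in\cU$. Define a linear map $W$ and a matrix $B$, indexed by
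$\cU\times\Lambda$, by
\begin{align}
  (Wy)_{(\bu,\ba)}=y_{(s_\bu\bu,\;s_\bu\ba)},\qquad
  B=\frac1{m^k}\,W^\T P^{\otimes k}W .
  \label{eqn:B}
\end{align}

\begin{lem}
  \label{lem:B}
  The matrix $B$ has the following properties.
  \begin{enumerate}
  \item[(i)] For every $y=(y_U)_{U\in\cU}$ with $y_U\in\R^\Lambda$, we
    have $0\le y^\T By\le\sum_U\mu(U)\|y_U\|^2$.
  \item[(ii)] If $\varphi$ is satisfiable, then some
    $\ell:\cU\to\Lambda$ has
    $\sum_{U,U'}B_{(U,\ell(U)),(U',\ell(U'))}=1$.
  \item[(iii)] If $\varphi$ is $\eta$-far, then all
    $\ell,\ell':\cU\to\Lambda$ have
    $\sum_{U,U'}|B_{(U,\ell(U)),(U',\ell'(U'))}|\le\rho^k$.
  \item[(iv)] Each entry of $B$ is rational and can be computed in time
    $4^km^{O(1)}$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Part (i) follows from $0\preceq P^{\otimes k}\preceq I$ and
  $\|Wy\|^2=m^k\sum_U\mu(U)\|y_U\|^2$.

  For (ii), take $\ell(U)=(a^*_{U_1},\dots,a^*_{U_k})$ and
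  $y_U=e_{\ell(U)}$. Then $Wy=(y^*)^{\otimes k}$, so $y^\T By=1$ by
  \eqref{eqn:fixed}.

  For the other two parts, write out \eqref{eqn:B} as
  \begin{align}
    B_{(U,a),(U',a')}=\frac1{m^k}
    \sum_{\bu:\,s_\bu\bu=U}\ \sum_{\bu':\,s_{\bu'}\bu'=U'}
    P^{\otimes k}_{(\bu,\,s_\bu^{-1}a),\,(\bu',\,s_{\bu'}^{-1}a')} .
    \label{eqn:entry}
  \end{align}
  Part (iii) follows from the triangle inequality and
  Lemma~\ref{lem:power}, applied to the maps
  $\bu\mapsto s_\bu^{-1}\ell(s_\bu\bu)$ and
  $\bu\mapsto s_\bu^{-1}\ell'(s_\bu\bu)$.

  For (iv), call a list $(j_1,\dots,j_t)$ of distinct elements of $[k]$
  \emph{admissible} for $U$ if each $j_i$ is the first position outside
  $\{j_1,\dots,j_{i-1}\}$ at which $U$ holds the clause $U_{j_i}$.
  Admissible lists of length $k$ correspond bijectively to the tuples
  $\bu=(U_{j_1},\dots,U_{j_k})$ that sort to $U$. Under this
  correspondence $s_\bu^{-1}a=(a_{j_1},\dots,a_{j_k})$. For
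  $J,J'\subseteq[k]$ of equal size, let $F(J,J')$ be the sum of
  \[
    \prod_{i}P_{(U_{j_i},\,a_{j_i}),\,(U'_{j'_i},\,a'_{j'_i})}
  \]
  over all orderings of $J$ admissible for $U$ and all orderings of $J'$
  admissible for $U'$. The entry \eqref{eqn:entry} is
  $m^{-k}F([k],[k])$. Whether an admissible list can be extended by $j$
  depends only on the set of its elements. Splitting off the last
  element of each list therefore expresses $F(J,J')$ as a linear
  combination of at most $k^2$ values
  $F(J\setminus\{j\},J'\setminus\{j'\})$, with entries of $P$ as
  coefficients. This recurrence has at most $4^k$ states. All its values
  have the common denominator $(12\,m!)^k$ and have $m^{O(1)}$ bits.
\end{proof}

\section{A small dictatorship test}
\label{sec:test}

We now need to turn vectors indexed by labels into variables that range
over $D$. The long code would use $Q^{|\Lambda|}$ variables, which is
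doubly exponential in $k$. A random sample of its coordinates suffices,
for the reason that $\ell_2^N$ embeds almost isometrically in
$\ell_1^{O(N)}$ \citep{figiel77}. We make the sample pairwise uniform so
that satisfiable formulas have value exactly one.

Let $H$ be the space of functions $f:\Z_Q\to\R^d$ with mean zero, under
the inner product $\ip f{f'}=\E_j\ip{f(j)}{f'(j)}$. By \eqref{eqn:sigma},
$\sigma$ is a unit vector in $H$. For $w=(w_a)_{a\in\Lambda}\in
H^\Lambda$ and $\omega\in\Z_Q^\Lambda$, write
\[
  w(\omega)=\sum_{a\in\Lambda}w_a(\omega_a)\in\R^d,\qquad
  \|w\|^2=\sum_a\|w_a\|^2 .
\]
Let $\Omega$ be a list of points of $\Z_Q^\Lambda$, in which repeated
points count as different elements. Call it \emph{pairwise uniform} if,
for $\omega$ drawn uniformly from $\Omega$, the pair
$(\omega_a,\omega_b)$ is uniform on $\Z_Q^2$ whenever $a\ne b$. In that
case $w\mapsto w(\cdot)$ is an isometry from $H^\Lambda$ into
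$L_2(\Omega;\R^d)$. Its adjoint sends $x:\Omega\to\R^d$ to the element
$\hat x\in H^\Lambda$ given by
\begin{align}
  \hat x_a(j)=\E_{\omega\in\Omega}
  \bigl[x(\omega)\,(Q\,\ind{\omega_a=j}-1)\bigr].
  \label{eqn:hat}
\end{align}
Two consequences are immediate. Every $x:\Omega\to D$ has
$\|\hat x\|\le1$. And the \emph{dictator} $x(\omega)=\sigma(\omega_b)$
has $\hat x_b=\sigma$ and $\hat x_a=0$ for $a\ne b$. The next lemma says
that the small coefficients of any $x$ carry weight at most about
$\alpha$.

\begin{lem}
  \label{lem:test}
  Let $1/\tau\ge2$ be an integer. In time $2^{O(k)}\tau^{-O(1)}$ one can
  sample a pairwise uniform list $\Omega$ of length $2^{O(k)}\tau^{-3}$
  that, with probability at least $0.99$, has the following property.
  Every $x:\Omega\to D$ satisfies
  \begin{align}
    \Bigl(\sum_{a:\,\|\hat x_a\|\le\tau}\|\hat x_a\|^2\Bigr)^{1/2}
    \le\sqrt\alpha+O(\tau^{1/3}).
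    \label{eqn:light}
  \end{align}
\end{lem}

\begin{proof}
  \emph{The list.} Identify $\Lambda$ with a subset of $\{0,1\}^{3k}$.
  For $t=(t_0,t')\in\Z_Q\times\Z_Q^{3k}$, define $\chi^t\in\Z_Q^\Lambda$
  by $\chi^t_a=t_0+\ip{t'}a$. Let $t$ be uniform and $a\ne b$. The
  difference $\chi^t_a-\chi^t_b$ is uniform, because $a-b$ has an entry
  $\pm1$. Also $\chi_b^t$ is uniform given $t'$. So the list
  $(\chi^t)_t$ is pairwise uniform, and so is each of its translates.
  Let $N=dQ7^k\ge\dim H^\Lambda$ and $R=5N/\tau^3$. Draw
  $z^1,\dots,z^R\in\Z_Q^\Lambda$ independently and uniformly, and let
  $\Omega$ list the points $z^i+\chi^t$ over all $i$ and $t$.

  \emph{Comparison with the long code.} Put
  \[
    \Phi_z(w)=\E_t\,h\bigl(w(z+\chi^t)\bigr),\qquad
    \Phi(w)=\E_z\Phi_z(w)=\E_{\omega\in\Z_Q^\Lambda}\,h(w(\omega)).
  \]
  By pairwise uniformity and Cauchy--Schwarz, each $\Phi_z$ is
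  $1$-Lipschitz in $w$ and takes values in $[0,1]$ on the unit ball.
  That ball has a $\tau$-net of at most $(3/\tau)^N$ points. By
  Hoeffding's inequality, the probability that
  $\frac1R\sum_i\Phi_{z^i}$ exceeds $\Phi+\tau$ somewhere on the net is
  at most $(3/\tau)^Ne^{-2R\tau^2}\le e^{-7N/\tau}<0.01$. Outside this
  event,
  \begin{align}
    \E_{\omega\in\Omega}\,h(w(\omega))\le\Phi(w)+3\tau
    \qquad\text{whenever }\|w\|\le1 .
    \label{eqn:sample}
  \end{align}

  \emph{Comparison with a Gaussian.} Suppose that $\|w\|\le1$ and that
  $\|w_a\|\le\tau$ for every $a$. For uniform $\omega\in\Z_Q^\Lambda$,
  the vectors $Z_a=w_a(\omega_a)$ are independent, have mean zero, and
  satisfy $\|Z_a\|\le\sqrt Q\,\tau$. Let $\zeta_a$ be independent
  centered Gaussian vectors with the same covariances. Then
  \[
    \E\|Z_a\|^3\le\sqrt Q\,\tau\|w_a\|^2,\qquad
    \E\|\zeta_a\|^3\le3\|w_a\|^3\le3\tau\|w_a\|^2 .
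  \]
  We use Lindeberg's method on $h_\nu(z)=\E\,h(z+\nu g)$. Since $h$ is
  $1$-Lipschitz, $|h_\nu-h|\le\nu\sqrt d$. For a unit vector $e$,
  Gaussian integration by parts gives
  \[
    |\partial_e^3h_\nu(z)|
    =\nu^{-2}\bigl|\E[\partial_eh(z+\nu g)\,(\ip ge^2-1)]\bigr|
    \le2\nu^{-2}.
  \]
  Replace the $Z_a$ by the $\zeta_a$ one at a time. In each replacement
  the Taylor terms of order at most two have equal expectations. So
  \[
    \Bigl|\Phi(w)-\E\,h\Bigl(\sum_a\zeta_a\Bigr)\Bigr|
    \le2\nu\sqrt d+\frac{(\sqrt Q+3)\tau}{3\nu^2}.
  \]
  Take $\nu=\tau^{1/3}$. The sum $\sum_a\zeta_a$ is distributed as $Mg$
  for a matrix with $\|M\|_F=\|w\|$, so \eqref{eqn:alpha} yields
  \begin{align}
    \Phi(w)\le\sqrt\alpha\,\|w\|+O(\tau^{1/3}).
    \label{eqn:clt}
  \end{align}

  \emph{The small coefficients.} Given $x:\Omega\to D$, let
  $w_a=\hat x_a$ if $\|\hat x_a\|\le\tau$, and let $w_a=0$ otherwise.
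  Then $\|w\|\le1$. By \eqref{eqn:sample} and \eqref{eqn:clt},
  \[
    \|w\|^2=\ip{\hat x}{w}
    =\E_{\omega\in\Omega}\ip{x(\omega)}{w(\omega)}
    \le\E_{\omega\in\Omega}\,h(w(\omega))
    \le\sqrt\alpha\,\|w\|+O(\tau^{1/3}).
  \]
  If $\|w\|\le\sqrt\alpha$ we are done. Otherwise, dividing by $\|w\|$
  gives \eqref{eqn:light}.
\end{proof}

\section{Hardness of sub-constant improvement}
\label{sec:hardness}

Algorithm~\ref{alg:reduction} assembles the instance. It has one
variable $x_U(\omega)\in D$ for each $U\in\cU$ and $\omega\in\Omega$.

\begin{algorithm}[h!]
  \DontPrintSemicolon
  \SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
  \Input{3CNF formula $\varphi$ with $m$ clauses, and $k\le m$.}
  \Output{Centered matrix $A\succeq0$, indexed by $\cU\times\Omega$.}
  \BlankLine
  Form $P=I-L/12$ from \eqref{eqn:lap}.\;
  Compute the matrix $B$ of \eqref{eqn:B} by Lemma~\ref{lem:B}(iv).\;
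  Sample $\Omega$ by Lemma~\ref{lem:test}, with
    $\tau=1/\lceil\rho^{-k/4}\rceil$.\;
  Set $\displaystyle A_{(U,\omega),(U',\omega')}\gets
    \frac1{|\Omega|^2}\sum_{a,a'\in\Lambda}B_{(U,a),(U',a')}
    \bigl(Q\,\ind{\omega_a=\omega'_{a'}}-1\bigr)$.\;
  \caption{Reduction from a formula to a PSD quadratic program}
  \label{alg:reduction}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
  Since $1/\tau=2^{O(k)}$, we have $|\Omega|=2^{O(k)}$. By
  \eqref{eqn:count}, the order of $A$ is at most
  $n=\lceil(Cm/k)^k\rceil$ for a large enough $C$. We pad it with zero
  rows and columns to order exactly $n$. Since $n\ge\max\{m,2^k\}$, every
  step takes time $n^{O(1)}$.

  For an array $y=(y_{U,a})$ of elements of $H$, put
  \[
    \|y\|_B^2=\sum_{U,a,U',a'}B_{(U,a),(U',a')}\ip{y_{U,a}}{y_{U',a'}} .
  \]
  Apply Lemma~\ref{lem:B}(i) to each coordinate in an orthonormal basis
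  of $H$. This shows that $\|\cdot\|_B$ is a seminorm, and that
  \begin{align}
    \|y\|_B^2\le\sum_U\mu(U)\|y_U\|^2\le\max_U\|y_U\|^2 .
    \label{eqn:seminorm}
  \end{align}
  Let $\hat x_U\in H^\Lambda$ be the transform \eqref{eqn:hat} of $x_U$,
  and let $\hat x=(\hat x_{U,a})$. The identity
  \[
    \E_j\,(Q\,\ind{p=j}-1)(Q\,\ind{p'=j}-1)=Q\,\ind{p=p'}-1
    \qquad(p,p'\in\Z_Q)
  \]
  shows that, for arbitrary $\R^d$-valued variables,
  \begin{align}
    \QP_A(x)=\|\hat x\|_B^2 .
    \label{eqn:objective}
  \end{align}
  Hence $A\succeq0$. Constant functions have $\hat x=0$, so the all-ones
  vector lies in the kernel of $A$, and $A$ is centered. By
  \eqref{eqn:seminorm}, $\OPT_D(A)\le1$.

  \emph{Satisfiable formulas.} Take $\ell$ from Lemma~\ref{lem:B}(ii),
  and let $x_U(\omega)=\sigma(\omega_{\ell(U)})$. Then $\hat x_{U,a}$ is
  $\sigma$ if $a=\ell(U)$ and zero otherwise. So $\QP_A(x)=1$.

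  \emph{Far formulas.} Assume that $\Omega$ has the property in
  Lemma~\ref{lem:test}, and let $x$ be any $D$-valued solution. Split
  $\hat x=w+y$, where $w$ keeps the entries of norm at most $\tau$ and
  $y$ keeps the rest. By \eqref{eqn:light} and \eqref{eqn:seminorm},
  \[
    \|w\|_B\le\sqrt\alpha+O(\tau^{1/3}).
  \]
  For each $U$ we have $\sum_a\tau\|y_{U,a}\|\le\sum_a\|y_{U,a}\|^2\le1$.
  So there is a probability distribution $p_U$ on $\Lambda$ with
  $p_U(a)\ge\tau\|y_{U,a}\|$. Draw $\ell(U)$ and $\ell'(U)$ from $p_U$,
  all independently. By Lemma~\ref{lem:B}(iii),
  \begin{align*}
    \|y\|_B^2
    &\le\sum_{U,a,U',a'}|B_{(U,a),(U',a')}|\,
      \|y_{U,a}\|\,\|y_{U',a'}\|\\
    &\le\frac1{\tau^2}\,\E\sum_{U,U'}|B_{(U,\ell(U)),(U',\ell'(U'))}|
    \le\frac{\rho^k}{\tau^2}.
  \end{align*}
  Our choice of $\tau$ satisfies $\rho^{k/4}/2\le\tau\le\rho^{k/4}$.
  Thus
  \[
    \sqrt{\QP_A(x)}\le\|w\|_B+\|y\|_B
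    \le\sqrt\alpha+O(\rho^{k/12})+2\rho^{k/4}.
  \]
  Squaring proves (ii) with $c_0=\frac1{12}\log(1/\rho)$, after
  increasing $C$ if necessary.
\end{proof}

When $k$ is constant, we can let $z^i$ run over all of $\Z_Q^\Lambda$.
The reduction is then deterministic and takes polynomial time. For
$D=\{\pm1\}$, this recovers the NP-hardness theorem of \citet{briet17}
from the PCP theorem and parallel repetition.

\subsection{Choosing the number of factors}
\label{sec:parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that an algorithm running in time $O(\size(A)^T)$ achieves the
  ratio $\alpha+\epsilon(n)$, where $\epsilon(n)\ge1/n$. Suppose also
  that $k$ has been chosen so that
  \begin{align}
    C2^{-c_0k}\le\epsilon(n)/3 .
    \label{eqn:need}
  \end{align}
  Run the algorithm on the matrix of Theorem~\ref{thm:reduction}. If
  $\varphi$ is satisfiable, its output has value at most $1$ and mean at
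  least $\alpha+\epsilon(n)$. The value therefore exceeds
  $\alpha+2\epsilon(n)/3$ with probability at least $\epsilon(n)/3$. If
  $\varphi$ is $\eta$-far then, with probability $0.99$ over the
  reduction, no solution has value above $\alpha+\epsilon(n)/3$. The
  constant $\alpha$ can be computed to within any inverse polynomial in
  $n$, by grid search and numerical integration in fixed dimension. So
  $O(n)$ runs distinguish the two cases with bounded error. The total
  time is $n^{C'T}$, where $C'$ does not depend on $T$. It remains to
  choose $k$.

  (a) Let $\beta$ and $\eta$ be as in Gap-ETH. Take
  $k=\lfloor m/\kappa\rfloor$, where $\kappa=\kappa_0T^2$. For large $m$
  we have $m/k\le2\kappa$, so
  \[
    \log n\le k\log(4C\kappa)\le m\,\frac{\log(4C\kappa)}{\kappa}.
  \]
  If $\kappa_0$ is a large enough constant, then $n^{C'T}\le2^{\beta m}$
  for every $T\ge2$. Moreover $\log(4C\kappa)=O(\log T)$, so
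  $2^{-c_0k}\le n^{-2c/\log T}$ for a constant $c\in(0,1)$ independent
  of $T$. Thus \eqref{eqn:need} holds for $\epsilon(n)=n^{-c/\log T}$
  and all large $m$. This contradicts Gap-ETH.

  (b) \citet{dinur07} gives constants $\eta,b>0$ and a polynomial-time
  map that takes a 3CNF formula with $m_0$ clauses to one with
  $m_0\le m\le m_0(\log m_0)^b$ clauses, for large $m_0$. Satisfiable
  formulas stay satisfiable, and unsatisfiable ones become $\eta$-far.
  Take $k=\lfloor m_0/\log m_0\rfloor$. Then
  \[
    k\le\log n=O(k\log\log m_0)=o(m_0).
  \]
  It follows that $\log\log\log n=(1+o(1))\log\log m_0$, and hence that
  $k=\Omega(\log n/\log\log\log n)$. So \eqref{eqn:need} holds for
  $\epsilon(n)=n^{-c/\log\log\log n}$ with a small constant $c$. The
  total time is $2^{o(m_0)}$, which contradicts ETH.

  (c) Use the same map, and take $k=\lceil(\log m)^t\rceil$ with
  $t>1/\delta$. Then $n$ is quasi-polynomial in $m$, and
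  $\log n=O(k^{1+1/t})$. Since $t/(t+1)>1-\delta$, condition
  \eqref{eqn:need} holds for $\epsilon(n)=2^{-(\log n)^{1-\delta}}$.
  This decides 3SAT in randomized quasi-polynomial time.
\end{proof}

\citet{frostig14} also obtain a gain of $\Theta(1/\rank(A))$ for
\eqref{eqn:qp}. Since $\rank(A)\le n$, part (a) shows that this gain
too must decay polynomially in the rank.

\section{Rounding to a general target}
\label{sec:rounding}

For every target set we use the same relaxation: maximize
$\SDP_A(S)=\tr(AS)$ over $S\succeq0$ with unit diagonal. Its optimum is
at least $\OPT_D(A)$. Indeed, the Gram matrix of any $x\in D^n$ becomes
feasible when its diagonal is raised to one, and this cannot lower the
objective because $A_{ii}\ge0$.

The rounding below is that of \citet{khot13}, and the argument follows
\citet{rietz74}. The gain comes from the observation that the rounding
ignores the length of its Gaussian matrix. For $D=\{\pm1\}$ the lemma is
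the bound of \citet{briet10} that Frostig and Wang use.

\begin{lem}
  \label{lem:round}
  Let $S$ be the Gram matrix of unit vectors $v_1,\dots,v_n\in\R^r$, and
  let $\|M\|_F=1$. Draw $X\in\R^{d\times r}$ with independent standard
  Gaussian entries. Let $x_i\in D$ maximize $\ip{x_i}{MXv_i}$, with ties
  broken by a fixed scale-invariant rule. Then for every $A\succeq0$,
  \[
    \E\,\QP_A(x)\ge\frac{(\E\,h(Mg))^2}{\gamma(dr)}\,\SDP_A(S).
  \]
\end{lem}

\begin{proof}
  The direction $Y=X/\|X\|_F$ is independent of $\|X\|_F$, and it
  determines $x$. Put $\xi_i=\sqrt{dr}\,MYv_i$. The entries of
  $\sqrt{dr}\,Y$ are orthonormal, so $\E\ip{\xi_i}{\xi_j}=S_{ij}$. Since
  $Xv_i$ is a standard Gaussian vector and $h$ is positively
  homogeneous,
  \[
    \lambda:=\E\ip{x_i}{\xi_i}=\E\,h(\xi_i)
    =\frac{\sqrt{dr}}{\E\|X\|_F}\,\E\,h(Mg)
    =\frac{\E\,h(Mg)}{\sqrt{\gamma(dr)}} .
  \]
  Write $v_j=S_{ij}v_i+v^\perp$ with $v^\perp$ orthogonal to $v_i$.
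  Negating $Y$ on the orthogonal complement of $v_i$ preserves its law
  and the value of $x_i$, and it negates $Yv^\perp$. Hence
  $\E\ip{x_i}{\xi_j}=\lambda S_{ij}$. It follows that
  \[
    \E\ip{x_i}{x_j}-\lambda^2S_{ij}
    =\E\ip{x_i-\lambda\xi_i}{x_j-\lambda\xi_j}.
  \]
  The right side defines a PSD matrix, whose inner product with $A$ is
  nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
  The relaxation has $n$ linear constraints, so it has an optimal
  solution of rank $r\le\sqrt{2n}$ \citep{barvinok95,pataki98}.
  Algorithm~1 of \citet{frostig14} reduces any solution to rank
  $O(\sqrt n)$ in polynomial time without changing its value. Apply
  Lemma~\ref{lem:round} to the result, with a maximizer $M$ of
  \eqref{eqn:alpha}. The ratio is at least
  $\alpha/\gamma(dr)=\alpha+\Omega(1/\sqrt n)$. Solving the SDP and
  finding $M$ to relative accuracy $O(1/n)$ does not affect this bound.
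\end{proof}

\section{Concluding remarks}
\label{sec:conc}

Under Gap-ETH, the gain over $2/\pi$ available in polynomial time is
inverse polynomial, and the same is true at the thresholds of the
rank-constrained and kernel clustering problems. The step that makes
this possible is inequality \eqref{eqn:dominate}. It lets one matrix
serve both as a contraction, which the dictatorship test requires, and
as a game, to which parallel repetition applies.

We have not determined the exponent. In Theorem~\ref{thm:main}(a) it
depends on the running time. The theorem therefore does not exclude a
family of ever slower polynomial-time algorithms that gain $n^{-\delta}$
for ever smaller $\delta$. We expect that no such family exists. Some
evidence comes from \citet{ghosh20}, who show that sum-of-squares
relaxations of polynomial degree cannot refute the presence of a sign
vector in a random subspace of dimension $n^{0.7}$. It is also open
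whether $\mathrm{P}\ne\mathrm{NP}$ alone rules out any explicit
vanishing gain, since our reduction takes superpolynomial time once $k$
grows. Finally, our matrices are not graph Laplacians, and the
corresponding question at the Goemans--Williamson threshold for MAX-CUT
calls for a different reduction.

\end{document}
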